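\documentclass{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem*{remark}{Remark}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\wopt}{\mathrm{WOPT}}
\newcommand{\talg}{\mathrm{ALG}}
\newcommand{\lp}{\mathrm{LP}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\be}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{\textbf{Secretary Trading with Many Sellers and Many Items}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An intermediary meets a known number $n+1$ of agents in uniformly random order. It learns each valuation on arrival and trades irrevocably, aiming at social welfare. For one seller with one item, the problem called SPVT, Chen, Hu, Wang, Xiong and Ye proved that the best \emph{strong} competitive ratio, measured against the best allocation, tends to $4e^2/(e^2+1)\approx3.523$.

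We show that the restriction to one seller and one item is unnecessary. Allow any number of sellers, arbitrary endowments of heterogeneous items, XOS valuations for all agents, and unlimited storage for the intermediary. We determine the best strong ratio over these markets exactly for every $n$. It equals the best ratio for SPVT with $n$ buyers, and it is always below $4e^2/(e^2+1)$.

We also study the \emph{weak} ratio, whose benchmark must respect the arrival order. We obtain weak ratio $2$ in all such markets with gross substitutes valuations. For SPVT we obtain weak ratio $16/9\approx1.778$. This improves the previous bound of $2$, and also the bound of $1.83683$ known for a seller with price zero. It is within $1\%$ of the best ratio that can hold for all $n$.
\end{abstract}

\section{Introduction}

In the secretary problem, the owner of an item sees offers in random order and must answer each on the spot. The best guarantee that holds for any number of offers is a $1/e$ fraction of the highest one. This guarantee survives when the single item is replaced by many different items and the buyers have unit-demand or submodular valuations \cite{KRTV}. In those results all goods are available from the start. An intermediary must first obtain its goods from owners, who also arrive at random and who may value the goods themselves. We ask whether a market with many items is then harder than a market with one.

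\paragraph{Online trading model.}
Each of $n+1$ agents has a possibly empty endowment of items and a valuation for bundles. The agents visit the intermediary in uniformly random order. During a visit the intermediary may buy items from the agent and sell it items from stock. The agent then leaves for good. Storage is unlimited, and the goal is to maximize the total value of the bundles with which the agents leave. Valuations are reported truthfully; we do not study incentives. The case of one seller, one item and $n$ buyers is the \emph{secretary problem variant trading} (SPVT) of \cite{CHWXY}.

\paragraph{Related work.}
Koutsoupias and Lazos \cite{KL} introduced random-order trading of identical items and obtained strong ratio $1+o(1)$ for large markets with equally many buyers and sellers. Chen et al.\ \cite{CHW24} treated unbalanced markets, and placed the limiting strong ratio of SPVT between $3.258$ and $4.189$.

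The closest work is that of Chen, Hu, Wang, Xiong and Ye \cite{CHWXY}. Their main theorem identifies this limit as $4e^2/(e^2+1)$. For the weak ratio of SPVT they give an upper bound of $2$, improve it to $1.83683$ when the seller's price is zero, and state a lower bound of $1.76239$. They propose three further questions: closing the gap for the weak ratio, allowing several items, and allowing several sellers.

\paragraph{Other related work.}
Kesselheim et al.\ \cite{KRTV} solve secretary matching and submodular auctions by re-optimizing over the agents seen so far; see also \cite{FMMR} for XOS buyers. Ezra et al.\ \cite{EFGT} let all vertices of a graph arrive in random order. Their model allows a seller to be matched with an earlier buyer, which is impossible here. Correa et al.\ \cite{CCES} study optimal stopping after a sample, using time thresholds that depend on relative rank. Other recent trading models assume known i.i.d.\ prices \cite{CHWY}, stationary arrivals \cite{Cohen}, or adversarial arrivals with a profit objective \cite{ABLV}.

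\paragraph{Our contribution.}
Define
\begin{equation}\label{eq:gamma}
w_j=1-\sum_{l=j}^{n-1}\frac1l\quad(1\le j\le n),\qquad
\gamma_n=\frac1{n(n+1)}\sum_{j=1}^n j\max\{w_j,0\}.
\end{equation}
In Section~\ref{sec:strong} we give an algorithm with strong ratio $1/\gamma_n$ in every market of $n+1$ agents with XOS valuations (Theorem~\ref{thm:strong}). No algorithm does better, even for SPVT with a zero-price seller (Theorem~\ref{thm:lower}). Moreover, $1/\gamma_n<4e^2/(e^2+1)$ for all $n$ (Corollary~\ref{cor:rho}). Thus the main theorem of \cite{CHWXY} extends to many sellers and heterogeneous items, and it becomes exact for each $n$.

In Section~\ref{sec:weak} we show that the same algorithm, without its initial waiting phase, has weak ratio at most $2$ when valuations are gross substitutes (Theorem~\ref{thm:gs}). For SPVT with an arbitrary seller's price, a second algorithm has weak ratio at most $16/9$ (Theorem~\ref{thm:weak}). We do not determine either weak ratio exactly. Table~\ref{tab:results} lists the results.

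\begin{table}[H]
\centering
\caption{Competitive ratios with $n+1$ agents. The lower bounds for the weak ratio are limits as $n\to\infty$; see Section~\ref{sec:weaklower}.}\label{tab:results}
\begin{tabular}{lcccc}
\hline
Market & Type & Upper bound in \cite{CHWXY} & Our upper bound & Lower bound\\\hline
XOS & Strong & --- & $1/\gamma_n$ & $1/\gamma_n$\\
SPVT & Strong & $4e^2/(e^2+1)$ & $1/\gamma_n$ & $1/\gamma_n$\\
Gross substitutes & Weak & --- & $2$ & $1.76159$\\
SPVT & Weak & $2$ & $16/9$ & $1.76159$\\
SPVT, seller's price $0$ & Weak & $1.83683$ & $16/9$ & $1.76159$\\\hline
\end{tabular}
\end{table}

The analysis in \cite{CHWXY} is organized around the rank of the seller among the buyers. With many items there is no such rank. As agents arrive, the current optimum can move an item from its owner to a buyer and back again. We handle this with one rule: \emph{an owner keeps an item assigned to it with the same probability with which a buyer is guaranteed to find an item in stock}. The recursion for the stock then no longer depends on who is assigned the item. Re-optimization comes from \cite{KRTV}. Conditioning on the set of arrived agents to get a recursion, and damping decisions to control it, follow \cite{EFGT}.

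For the weak ratio in large markets, we bound the order-dependent optimum by repeating the arrival sequence periodically. The argument rests on the complementarity of opposite sides of a market, an idea that goes back to Shapley \cite{Shapley}. For SPVT we refine the double-threshold algorithm of \cite{CHWXY}. Our late threshold depends on how many buyers have outbid the seller, and it applies to the seller too.

\section{Preliminaries}\label{sec:pre}

The agents form the set $[n+1]$, and the algorithm knows $n\ge1$. Agent $i$ owns a finite set $E_i$ of items, and these sets are disjoint. For a set $A$ of agents let $M(A)=\bigcup_{i\in A}E_i$. Agent $i$ has a monotone valuation $v_i$ on subsets of $M([n+1])$, with $v_i(\emptyset)=0$.

The agents arrive in a uniformly random order $\sigma(1),\dots,\sigma(n+1)$, and we write $A_k=\{\sigma(1),\dots,\sigma(k)\}$. The stock $I_0$ is empty. Step $k$ proceeds as follows.
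\begin{itemize}
\item Agent $i=\sigma(k)$ reveals its name, its endowment and its valuation.
\item The intermediary chooses the bundle $B_i\subseteq I_{k-1}\cup E_i$ with which $i$ leaves. The stock becomes $I_k=(I_{k-1}\cup E_i)\setminus B_i$.
\end{itemize}
A buyer is an agent with no endowment, and a seller is an agent who values only its own items. An agent may also play both roles. In SPVT, the buyers value the single item at $X_1,\dots,X_n$ and the seller values it at $X_{n+1}$. These numbers are called prices.

\paragraph{Optimization objectives.}
The social welfare is $\sum_iv_i(B_i)$, and $\talg$ denotes its expectation. Items left in stock contribute nothing.

\paragraph{Offline optimum.}
We use the two benchmarks of \cite{CHWXY}. The \emph{strong optimum} $\opt$ is the maximum welfare of any allocation of the items. The \emph{weak optimum} $\wopt$ is the expectation, over $\sigma$, of the maximum welfare of an allocation with $B_{\sigma(k)}\subseteq M(A_k)$ for all $k$. The \emph{strong} and \emph{weak competitive ratios} are the worst-case values of $\opt/\talg$ and $\wopt/\talg$.

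\paragraph{Valuations.}
A valuation is \emph{XOS} if it is the maximum of finitely many nonnegative additive functions. This class contains all monotone submodular valuations \cite{LLN}. We need the following standard property.

\begin{lemma}\label{lma:xos}
If $v$ is XOS and a random set $R\subseteq S$ contains each element of $S$ with probability at least $p$, then $\be[v(R)]\ge p\,v(S)$.
\end{lemma}
\begin{proof}
Take an additive function $u\le v$ with nonnegative weights and $u(S)=v(S)$. Then $\be[v(R)]\ge\be[u(R)]\ge p\,u(S)$.
\end{proof}

A valuation is \emph{gross substitutes} if the following holds. Whenever a bundle maximizes value minus price and some item prices are raised, there is a new maximizer containing all items of the bundle whose prices did not change. Unit-demand and additive valuations are examples. We use two published facts. Gross substitutes valuations are submodular \cite{GS}, and hence XOS. Also, if finitely many agents have gross substitutes valuations, then their maximum welfare from a set $Y$ of items is a gross substitutes function of $Y$ \cite{LLN}.

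\paragraph{The configuration program.}
For a set $A$ of agents, let $\lp(A)$ be the optimal value of
\begin{align*}
\max\quad&\sum_{i\in A}\sum_{S\subseteq M(A)}v_i(S)\,x_{i,S}\\
\text{s.t.}\quad&\sum_Sx_{i,S}=1\quad(i\in A),\qquad
\sum_{i\in A}\sum_{S\ni g}x_{i,S}\le1\quad(g\in M(A)),\qquad x\ge0.
\end{align*}
Fix an optimal solution $x^A$ that depends only on the submarket $A$, and not on the order in which its agents arrived. We may assume that it offers sellers only their own items. Put $W_k=\be[\lp(A_k)]$.

\section{Strong competitive ratios}\label{sec:strong}

All valuations in this section are XOS. Section~\ref{sec:upper} gives the algorithm, and Section~\ref{sec:lower} gives the matching lower bound. Both use the identity
\begin{equation}\label{eq:w}
jw_j+\sum_{l=j+1}^nw_l=j\qquad(1\le j\le n).
\end{equation}
It holds for $j=n$. Passing from $j$ to $j+1$ increases its left side by $j(w_{j+1}-w_j)=1$, so it holds for all $j$.

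\subsection{Balanced retention: upper bounding the strong ratio}\label{sec:upper}

The algorithm has a parameter $r\in\{0,1,\dots,n\}$. Define $a_0=1/2$, $a_k=1$ for $1\le k\le r$, and
\begin{equation}\label{eq:a}
k\,a_k=1+(k-2)\,a_{k-1}\qquad(k>r).
\end{equation}
All these numbers lie in $[0,1]$. If $r=0$, they all equal $1/2$.

\begin{alg}[Balanced Retention]\label{alg:br}
Buy the endowments of the first $r$ agents and sell them nothing. At each step $k>r$, with $i=\sigma(k)$, do the following.
\begin{enumerate}
\item Draw a bundle $S$ with probability $x^{A_k}_{i,S}$.
\item Sell $S\cap I_{k-1}$ to $i$, and buy $E_i\setminus S$ from $i$.
\item With probability $a_{k-1}$, let $i$ keep $S\cap E_i$. Otherwise buy these items too.
\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:strong}
Let $r$ be the least $j\in[n]$ with $w_j\ge0$. In every market of $n+1$ agents with XOS valuations, Algorithm~\ref{alg:br} satisfies $\talg\ge\gamma_n\opt$.
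\end{theorem}

The next two lemmas hold for every choice of $r$.

\begin{lemma}\label{lma:stock}
If $|A|=k\ge1$ and $g\in M(A)$, then $\bp(g\in I_k\mid A_k=A)\ge a_k$.
\end{lemma}
\begin{proof}
We use induction on $k$. The claim is clear for $k\le r$, so let $k>r$. Let $o\in A$ be the original owner of $g$, and put $\xi_i=\sum_{S\ni g}x^A_{i,S}$. Then $\sum_{i\in A}\xi_i\le1$.

Condition on $A_k=A$ and $\sigma(k)=i$. The agents of $A\setminus\{i\}$ arrive in uniformly random order. Hence $I_{k-1}$ has the same distribution as it has given only $A_{k-1}=A\setminus\{i\}$. It is independent of the bundle drawn at step $k$.

If $i\ne o$, the induction hypothesis shows that $g\in I_k$ with probability at least $a_{k-1}(1-\xi_i)$. If $i=o$, this probability is $1-a_{k-1}\xi_o$. In both cases $\xi_i$ has coefficient $-a_{k-1}$. Averaging over $i\in A$ gives
\[
\bp(g\in I_k\mid A_k=A)\ge\frac1k\Big(1+(k-1)a_{k-1}-a_{k-1}\sum_{i\in A}\xi_i\Big)\ge\frac{1+(k-2)a_{k-1}}k=a_k.\qedhere
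\]
\end{proof}

\begin{lemma}\label{lma:gain}
Algorithm~\ref{alg:br} satisfies $\talg\ge\sum_{k=r+1}^{n+1}a_{k-1}W_k/k$.
\end{lemma}
\begin{proof}
Let $k>r$. Condition on $A_k=A$, on $\sigma(k)=i$ and on the drawn bundle $S$. Each item of $S\cap E_i$ stays with $i$ with probability $a_{k-1}$. Each other item of $S$ belongs to $M(A\setminus\{i\})$. By Lemma~\ref{lma:stock} and the independence noted in its proof, such an item is in stock with probability at least $a_{k-1}$. Lemma~\ref{lma:xos} shows that $i$ receives expected value at least $a_{k-1}v_i(S)$. Averaging over $S$ and $i$ gives $a_{k-1}\lp(A)/k$. Now average over $A$ and sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Let $(O_i)$ be an optimal allocation. Giving $O_i\cap M(A_k)$ to each $i\in A_k$ is feasible for the program on $A_k$. Agent $i$ lies in $A_k$ with probability $k/(n+1)$. Given this, each item of $O_i$ lies in $M(A_k)$ with probability at least $(k-1)/n$. By Lemma~\ref{lma:xos},
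\[
W_k\ge\frac{k(k-1)}{n(n+1)}\,\opt.
\]
Lemma~\ref{lma:gain} therefore gives $\talg\ge\frac{\opt}{n(n+1)}\sum_{j=r}^nja_j$.

Since $a_r=1$, the recursion \eqref{eq:a} implies $la_l+\sum_{j=r}^{l-1}a_j=l$ for all $l\ge r$. Combining this with \eqref{eq:w},
\[
\sum_{j=r}^nja_j=\sum_{j=r}^na_j\Big(jw_j+\sum_{l>j}w_l\Big)=\sum_{l=r}^nw_l\Big(la_l+\sum_{j=r}^{l-1}a_j\Big)=\sum_{l=r}^nlw_l.
\]
The sequence $w_l$ is increasing, so the last sum is $n(n+1)\gamma_n$.
\end{proof}

\begin{remark}
The algorithm evaluates valuations only on items whose owners have arrived. It solves one configuration program per step, which takes polynomial time given value and demand oracles \cite{BN}. For unit-demand agents, one maximum-weight matching per step suffices.
\end{remark}

\subsection{A single item: lower bounding the strong ratio}\label{sec:lower}

Consider SPVT with a zero-price seller and distinct positive buyer prices. Call an algorithm \emph{ordinal} if its decisions depend only on the seller's position, the relative order of the prices seen so far, and its own coins. The following argument is that of \cite{CHWXY}, which builds on \cite{BJS,CDFS}. We carry it out for fixed $n$ so that it matches Theorem~\ref{thm:strong} exactly.

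\begin{lemma}\label{lma:ordinal}
An ordinal algorithm sells to the best buyer with probability at most $\gamma_n$.
\end{lemma}
\begin{proof}
Call a buyer a \emph{record} if its price exceeds those of all earlier buyers. The events that the $j$-th buyer is a record have probabilities $1/j$. Each is independent of the seller's position and of the relative order of the first $j-1$ buyers.

Let $z_j$ be the probability that the $j$-th buyer is a record and gets the item. The seller precedes the $j$-th buyer with probability $j/(n+1)$. So the item is in stock when this buyer arrives with probability at most $j/(n+1)-\sum_{l<j}z_l$. It follows that
\[
jz_j+\sum_{l<j}z_l\le\frac j{n+1}.
\]
Whatever has happened up to the $j$-th buyer, no later buyer is a record with probability $j/n$. The success probability is thus $\frac1n\sum_jjz_j$. Write $w_j^+=\max\{w_j,0\}$. By \eqref{eq:w},
\[
\sum_jjz_j\le\sum_jz_j\Big(jw_j^++\sum_{l>j}w_l^+\Big)=\sum_lw_l^+\Big(lz_l+\sum_{j<l}z_j\Big)\le\sum_l\frac{lw_l^+}{n+1}=n\gamma_n.\qedhere
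\]
\end{proof}

\begin{theorem}\label{thm:lower}
For every $n\ge1$, every online algorithm and every $\delta>0$, there is an SPVT instance with $n$ buyers and a zero-price seller on which $\opt>0$ and $\talg\le(\gamma_n+\delta)\opt$.
\end{theorem}

The passage from ordinal to arbitrary algorithms uses Ramsey's theorem and is given in Appendix~\ref{apx:lower}.

\begin{corollary}\label{cor:rho}
With $n+1$ agents, the best strong ratio is $1/\gamma_n$, both for SPVT and for the class of all XOS markets. This number is nondecreasing in $n$, is smaller than $4e^2/(e^2+1)$, and tends to $4e^2/(e^2+1)$.
\end{corollary}
\begin{proof}
The first statement combines Theorems~\ref{thm:strong} and~\ref{thm:lower}. An algorithm for $n+1$ buyers can be run on $n$ buyers by inserting a simulated zero-price buyer at a random position. This proves monotonicity. By dominated convergence in \eqref{eq:gamma},
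\[
\gamma_n\longrightarrow\int_{1/e}^1x(1+\ln x)\dd x=\frac{e^2+1}{4e^2}.
\]
The inequality is strict because $\gamma_n$ is rational and the limit is not.
\end{proof}

For $n=1,2,3,4$ the best strong ratios are $2$, $3$, $3$ and $60/19$.

\section{Weak competitive ratios}\label{sec:weak}

We first treat gross substitutes markets and then give a sharper bound for SPVT.

\subsection{Periodic markets: upper bounding the weak ratio}\label{sec:gs}

\begin{theorem}\label{thm:gs}
If all valuations are gross substitutes, then Algorithm~\ref{alg:br} with $r=0$ satisfies $\talg\ge\wopt/2$.
\end{theorem}

For $r=0$, Lemma~\ref{lma:gain} gives $\talg\ge\frac12\sum_kW_k/k$. We must compare this sum with the weak optimum. Let $\wopt(A)$ denote the weak optimum of the submarket $A$, with $\wopt(\emptyset)=0$.

\begin{lemma}\label{lma:periodic}
If all valuations are gross substitutes and $|A|=k\ge1$, then
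\[
\wopt(A)\le\frac1k\sum_{i\in A}\wopt(A\setminus\{i\})+\frac{\lp(A)}k.
\]
\end{lemma}
\begin{proof}
Fix an ordering $\pi(1),\dots,\pi(k)$ of $A$ and extend it to all integers with period $k$. For each integer $z$ create a \emph{clone} $z$ of agent $\pi(z)$, which owns a fresh copy $C_z$ of $E_{\pi(z)}$. The set $C_{z-k+1}\cup\dots\cup C_z$ contains exactly one copy of each item of $M(A)$. Clone $z$ values subsets of this set as $\pi(z)$ values the originals, and it ignores all other copies. Call its valuation $u_z$. On any finite set of copies, $u_z$ is gross substitutes.

For $x\le y$, let $F(x,y)$ be the maximum welfare from allocating $C_x\cup\dots\cup C_y$ among the clones $x,\dots,y$. Set $F(x,x-1)=0$ and
\[
\Delta(x,y)=F(x,y)-F(x,y-1)\ge0.
\]
If $y-x+1\le k$, then $F(x,y)$ is the offline optimum for the arrival sequence $\pi(x),\dots,\pi(y)$.

We claim that
\begin{equation}\label{eq:compl}
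\Delta(x-1,y)\ge\Delta(x,y).
\end{equation}
Let $Z=C_x\cup\dots\cup C_{y-1}$. Let $U(Y)$ be the maximum welfare that the clones $x,\dots,y-1$ obtain from a set $Y$ of copies, with $U=0$ if $x=y$. By the facts in Section~\ref{sec:pre}, $U$ is submodular. Every clone ignores the items of later clones. Hence there are $R\subseteq C_{x-1}$ and $S\subseteq Z$ such that
\begin{align*}
F(x,y-1)&=U(Z),\\
F(x-1,y-1)&=u_{x-1}(C_{x-1}\setminus R)+U(Z\cup R),\\
F(x,y)&=u_y(S\cup C_y)+U(Z\setminus S).
\end{align*}
Using $R$ and $S$ together gives
\[
F(x-1,y)\ge u_{x-1}(C_{x-1}\setminus R)+u_y(S\cup C_y)+U\big((Z\setminus S)\cup R\big).
\]
Submodularity gives $U((Z\setminus S)\cup R)+U(Z)\ge U(Z\cup R)+U(Z\setminus S)$, and \eqref{eq:compl} follows.

By \eqref{eq:compl} and periodicity, for every positive integer $L$,
\[
F(1,Lk)=\sum_{y=1}^{Lk}\Delta(1,y)\ge\sum_{y=k+1}^{Lk}\Delta(y-k+1,y)=(L-1)\sum_{y=1}^k\Delta(y-k+1,y).
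\]
On the other hand, $F(1,Lk)\le L\cdot\lp(A)$. To see this, take an optimal allocation in which no clone receives a copy that it ignores. Give each agent of $A$ the originals of the bundle of a uniformly random one of its $L$ clones. Each item has $L$ copies, so this is a feasible fractional solution, and its value is $F(1,Lk)/L$. Letting $L\to\infty$, we obtain
\[
\sum_{y=1}^k\Delta(y-k+1,y)\le\lp(A).
\]
Finally, choose $\pi$ uniformly at random. Every rotation of $\pi$ is uniform, so each summand has expectation $\wopt(A)-\frac1k\sum_{i\in A}\wopt(A\setminus\{i\})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gs}]
Lemma~\ref{lma:periodic} gives $\be[\wopt(A_k)]\le\be[\wopt(A_{k-1})]+W_k/k$. Summing over $k$ and applying Lemma~\ref{lma:gain},
\[
\wopt\le\sum_{k=1}^{n+1}\frac{W_k}k\le2\,\talg.\qedhere
\]
\end{proof}

\subsection{A count-dependent algorithm for SPVT}\label{sec:spvt}

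Following Bruss \cite{Bruss}, the intermediary draws $n+1$ independent uniform numbers in $[0,1]$ and assigns them in increasing order to the arriving agents. The agents then have independent uniform \emph{arrival times}. Ties between buyers are broken by name.

Call a buyer \emph{good} if its price exceeds the seller's. The seller and the good buyers are the \emph{candidates}. For a candidate arriving at time $t$, its \emph{count} is the number of good buyers arriving in $[0,t]$. Its \emph{rank} is its position, in decreasing order of price, among the candidates arriving in $[0,t]$. Both are known to the intermediary from the seller's arrival onward. To \emph{serve} a candidate is to let it leave with the item.

Let $\tau=1/3$, $\theta=7/16$ and $T_m=1-\epsilon_m$, where
\[
(\epsilon_1,\dots,\epsilon_7)=(0.126,\ 0.0823,\ 0.0612,\ 0.0487,\ 0.0405,\ 0.0346,\ 0.0302)
\]
and $\epsilon_m=0.027$ for $m\ge8$.

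\begin{alg}[Count-dependent Transaction for SPVT]\label{alg:count}
Starting with the seller, serve the first candidate whose arrival time $t$, count $m$ and rank satisfy one of the following rules. If the seller is not served, buy the item.
\begin{enumerate}
\item[(a)] It is the seller, its rank is $1$, and $t>\theta$.
\item[(b)] It is a buyer, its rank is $1$, and $t>\tau$.
\item[(c)] Its rank lies in $\{2,\dots,10\}$, and $t>T_m$.
\end{enumerate}
\end{alg}

Rules (a) and (b) alone give the best buyer a slightly larger probability than we need, but too often they leave the item in stock. Rule (c) spends this surplus on the other candidates. When few buyers are good, rule (c) must start earlier. The extra cost is covered because the best buyer then has fewer competitors.

\begin{theorem}\label{thm:weak}
For SPVT with any number of buyers and any nonnegative prices, Algorithm~\ref{alg:count} has weak ratio at most $16/9$.
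\end{theorem}

The proof is in Appendix~\ref{apx:weak}.

\subsection{Lower bounding the weak ratio}\label{sec:weaklower}

In SPVT the best buyer follows the seller with probability $1/2$, so $\wopt\ge\opt/2$. By Theorem~\ref{thm:lower}, every algorithm has weak ratio at least $1/(2\gamma_n)$, even with a zero-price seller. This tends to $2e^2/(e^2+1)\approx1.76159$, a bound already observed in \cite{CHWXY}. Since $16/9<1.01\times1.76159$, Theorem~\ref{thm:weak} is within $1\%$ of the best guarantee valid for all $n$. This conclusion does not rely on the slightly larger lower bound stated in \cite{CHWXY}.

\section{Conclusion and future work}

For every number of agents, the worst XOS market for the strong ratio is no harder than a market with one seller and one item. For the weak ratio, the best guarantee valid for all $n$ lies between $1.76159$ and $16/9$ for SPVT, and between $1.76159$ and $2$ for gross substitutes markets. Both exact values remain open. We also do not know whether Theorem~\ref{thm:gs} holds for XOS valuations, or whether a truthful mechanism can attain the ratio $1/\gamma_n$.

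\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{apx:lower}

We use Ramsey's theorem \cite{Ramsey}: if the $j$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $j$-element subsets of one color.

Fix an algorithm, and choose $\epsilon\in(0,1)$ with $(n+1)\epsilon\le\delta$. We will assign the prices to the buyers' names uniformly at random. For $1\le i\le j\le n$, let $q_{i,j}(x_1,\dots,x_j)$ be the conditional probability of a sale to the $j$-th buyer. The conditions are that the seller is the $i$-th agent, that the first $j$ buyers have prices $x_1,\dots,x_j$, and that no sale to a buyer has yet occurred. If this event has probability zero, set $q_{i,j}=0$. These functions do not depend on the unseen prices, and they determine the distribution of the sale.

Start with $V=\{1,\epsilon^{-1},\epsilon^{-2},\dots\}$. For $j=1,\dots,n$ in turn, color each $j$-element subset of $V$ by the list of the numbers $\lfloor q_{i,j}/\epsilon\rfloor$, over all $i\le j$ and all $j!$ order patterns. Then replace $V$ by an infinite monochromatic subset.

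On the final set $V$, the rounded probabilities $\epsilon\lfloor q_{i,j}/\epsilon\rfloor$ depend only on $i$, $j$ and the order pattern. They therefore define an ordinal algorithm. On prices from $V$, the two algorithms can be coupled so that their sales differ with probability at most $n\epsilon$.

Choose $X_1>\dots>X_n$ in $V$. By Lemma~\ref{lma:ordinal}, the original algorithm sells to the best buyer with probability at most $\gamma_n+n\epsilon$. Every other outcome has welfare at most $\epsilon X_1$. The expected welfare is thus at most $(\gamma_n+\delta)X_1$. The same bound holds for at least one fixed assignment of prices to names.\qed

\section{Proof of Theorem \ref{thm:weak}}\label{apx:weak}

Let $\mu\ge0$ be the number of good buyers, labeled $1,\dots,\mu$ from best to worst. The run of the algorithm depends only on $\mu$ and on the candidates' arrival times, so we speak of the \emph{$\mu$-market}. Below, ``buyer'' means good buyer. We often use the fact that deleting buyers who arrive after time $t$ does not change the run up to time $t$.

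Let $P_*$ be the probability that some candidate is served. Let $P_k$ be the probability that one of the buyers $1,\dots,k$ is served. Put $\delta_k=X_k-X_{k+1}$ for $k<\mu$, and $\delta_\mu=X_\mu-X_{n+1}$. At least one of the best $k$ buyers follows the seller with probability $k/(k+1)$. Hence
\[
\wopt=X_{n+1}+\sum_{k=1}^\mu\frac k{k+1}\,\delta_k,\qquad
\talg=P_*X_{n+1}+\sum_{k=1}^\mu P_k\,\delta_k.
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
P_*\ge\frac9{16}\qquad\text{and}\qquad P_k\ge\frac9{16}\cdot\frac k{k+1}\quad(1\le k\le\mu).
\end{equation}

The \emph{base algorithm} uses only rules (a) and (b). A \emph{late service} is a service by Algorithm~\ref{alg:count} under rule (c). The two algorithms agree until a late service occurs. Write $T=0.973$ and
\[
h(t)=\frac{t^2+\tau^2}{2t}=\frac t2+\frac1{18t}.
\]
In the $m$-market, let $H_m(t)$ be the probability that all candidates arrive by time $t$ and Algorithm~\ref{alg:count} serves none of them. Define $\bar H_m(t)$ in the same way for the base algorithm. Then $H_m\le\bar H_m$, and $H_m$ is nondecreasing.

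\begin{lemma}\label{lma:hold}
For $t\ge\tau$ we have $\bar H_0(t)=\min\{t,\theta\}$, and $\bar H_m(t)=t^mh(t)$ for $m\ge1$. Moreover, $H_m(1)\le\theta$ for every $m\ge0$. In particular, $P_*\ge9/16$.
\end{lemma}
\begin{proof}
The case $m=0$ is immediate. Let $m\ge1$, and let $s$ be the seller's arrival time. Since $\tau<\theta$, the base algorithm serves nobody exactly when buyer $1$ arrives by $\max\{s,\tau\}$. Thus
\[
\bar H_m(t)=t^{m-1}\int_0^t\max\{s,\tau\}\dd s=t^mh(t).
\]

Let $1\le m\le9$. The last candidate has count $m$ and rank at most $10$. If it arrives after $T_m$, it satisfies (b) or (c). Hence $H_m(1)\le\bar H_m(T_m)=T_m^mh(T_m)$. For $m=1,\dots,8$, these numbers are at most
\[
0.437494,\ 0.437415,\ 0.437349,\ 0.437373,\ 0.437246,\ 0.437357,\ 0.437445,\ 0.436697.
\]
All are below $\theta=0.4375$. The value for $m=9$ is $T$ times the value for $m=8$.

Let $m\ge10$. If nobody is served, then buyer $1$ arrives by $\max\{s,\tau\}$ and buyers $2,\dots,10$ arrive by $\max\{s,T\}$. Therefore
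\[
H_m(1)\le\int_0^1\max\{s,\tau\}\max\{s,T\}^9\dd s=T^{10}h(T)+\frac{1-T^{11}}{11}<0.4371.\qedhere
\]
\end{proof}

Next we describe the late services. Set $\varphi_m(u)=0$ for $u\le T_m$, and
\[
\varphi_m(u)=u^m\,\mathbf 1[m\le9]+(\min\{m,10\}-1)\,H_{m-1}(u)\qquad(u>T_m).
\]
In the $\nu$-market, a late service occurs at time $u$ with density
\[
f_\nu(u)=\sum_{m=1}^\nu\binom\nu m(1-u)^{\nu-m}\varphi_m(u).
\]
Indeed, fix the set of $m$ buyers who arrive in $[0,u]$. The first term of $\varphi_m$ accounts for the seller arriving at $u$, with rank $m+1$. The second accounts for a buyer of rank $2,\dots,\min\{m,10\}$ arriving at $u$ while the item is in stock.

\begin{lemma}\label{lma:late}
Let $\lambda_m=(7m+8)/16$.
\begin{enumerate}
\item[(i)] For $1\le m\le8$ and $d\ge0$, we have $\int_0^1(1-u)^d\varphi_m(u)\dd u\le\lambda_m\epsilon_m^{d+1}/(d+1)$.
\item[(ii)] For all $\nu$ and all $u\in[T,1]$, we have $f_\nu(u)\le5.47$.
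\item[(iii)] In every market, a late service has probability less than $0.15$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Lemma~\ref{lma:hold} gives $\varphi_m(u)\le u^m+(m-1)\theta$. Since $h(T_m)>1/2$ and $T_m^mh(T_m)\le\theta$, we have $T_m^m\le7/8$. By convexity, the mean of $u^m$ on $[T_m,1]$ is at most $15/16$. The functions $u^m$ and $(1-u)^d$ are monotone in opposite directions. By Chebyshev's integral inequality, the mean of their product is at most the product of their means. It remains to note that $\lambda_m=15/16+(m-1)\theta$.

(ii) For $u\ge T$ and $m\ge2$,
\[
H_{m-1}(u)\le u^m\,\frac{h(u)}u\le0.5587\,u^m.
\]
Hence $\varphi_m(u)\le u^m\max\{1+8\times0.5587,\ 9\times0.5587\}\le5.47u^m$, and this also holds for $m=1$. Now apply the binomial theorem.

(iii) For $1\le m\le8$ we have $\lambda_m\epsilon_m\le0.12$ and $(m+1)\epsilon_m\le0.252$. Also
\[
\binom{m+d}d=\prod_{l=1}^d\frac{m+l}l\le\prod_{l=1}^d\frac{(m+1)(l+1)}{2l}=(d+1)\Big(\frac{m+1}2\Big)^d.
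\]
By (i), the term of $f_\nu$ with $m=\nu-d\le8$ has integral at most $0.12\times0.126^d$. For $\nu\le8$, the total is at most $0.12/0.874<0.14$.

For $\nu\ge9$, use (ii) on $[T,1]$. Before time $T$, only terms with $m\le7$ contribute, and these have $d\ge2$. The total is at most $5.47\times0.027+0.12\times0.126^2/0.874<0.15$.
\end{proof}

We now compute the base algorithm's probabilities. It serves buyer $i$ at time $t>\tau$ exactly when all better buyers arrive later and the item is in stock. Summing over the set of worse buyers who arrive earlier, the probability that it serves $i$ is
\[
\int_\tau^1\sum_{m=0}^{\mu-i}\binom{\mu-i}m(1-t)^{\mu-1-m}\bar H_m(t)\dd t=b_i+D_\mu,
\]
where, with $q=2/3$,
\begin{align*}
b_i&=\int_\tau^1(1-t)^{i-1}h(t)\dd t=\frac12\Big(\frac{q^i}i-\frac{q^{i+1}}{i+1}\Big)+\frac1{18}\Big(\ln3-\sum_{l=1}^{i-1}\frac{q^l}l\Big),\\
D_\mu&=\int_\tau^1(1-t)^{\mu-1}\big(\min\{t,\theta\}-h(t)\big)\dd t=\frac{q^\mu}{3\mu}+\frac{q^{\mu+1}-(9/16)^{\mu+1}}{\mu(\mu+1)}-b_\mu.
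\end{align*}
For $1\le m\le\min\{8,\mu-1\}$ define
\[
Q(\mu,m)=\binom{\mu-1}m\frac{\lambda_m\,\epsilon_m^{\mu-m+1}}{\mu-m+1},
\]
and for $\mu\le9$ let $L_\mu=\sum_{m=1}^{\mu-1}Q(\mu,m)$. Table~\ref{tab:num} evaluates these closed forms.

\begin{table}[H]
\centering
\caption{Values in units of $10^{-5}$, rounded in the direction shown.}\label{tab:num}
\begin{tabular}{crrrrrrrrr}
\hline
$j$&1&2&3&4&5&6&7&8&9\\\hline
$b_j\ge$&28325&8572&3634&1768&927&509&288&167&98\\
$D_j\ge$&298&806&469&254&137&75&41&23&13\\
$L_j\le$&0&745&591&434&335&272&229&197&176\\\hline
\end{tabular}
\end{table}

The function $\min\{t,\theta\}-h(t)$ is nonnegative on $[\tau,\theta]$, decreasing on $[\theta,1]$, and negative at $3/4$. So it changes sign once, at some $t_0<3/4$. Multiplying it by $(t_0-t)(1-t)^{\mu-1}$ and integrating gives $D_{\mu+1}\ge(1-t_0)D_\mu$. Since $D_1>0$, we conclude that
\begin{equation}\label{eq:D}
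D_{\mu+1}\ge D_\mu/4>0\qquad(\mu\ge1).
\end{equation}

\begin{lemma}\label{lma:best}
For every $\mu\ge1$, $P_1\ge9/32$.
\end{lemma}
\begin{proof}
Suppose that the base algorithm serves buyer $1$ and Algorithm~\ref{alg:count} does not. Then a late service occurs among the other candidates before buyer $1$ arrives. Hence
\[
P_1\ge b_1+D_\mu-\ell_\mu,\qquad\text{where }\ \ell_\mu=\int_0^1(1-u)f_{\mu-1}(u)\dd u.
\]
As $b_1\ge0.28325=9/32+0.002$, it suffices to show $\ell_\mu\le D_\mu+0.002$.

For $\mu\le9$, Lemma~\ref{lma:late}(i) gives $\ell_\mu\le L_\mu$, and Table~\ref{tab:num} gives $L_\mu\le D_\mu+0.002$.

For $\mu\ge10$, split the integral at $T$. By Lemma~\ref{lma:late}(ii), the part after $T$ is at most $5.47\times0.027^2/2<0.002$. By Lemma~\ref{lma:late}(i), the part before $T$ is at most $\sum_{m=1}^7Q(\mu,m)$. Direct evaluation and \eqref{eq:D} give
\[
\sum_{m=1}^7Q(10,m)<3\times10^{-5}<D_9/4\le D_{10}.
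\]
For $\mu\ge10$ and $m\le7$,
\[
\frac{Q(\mu+1,m)}{Q(\mu,m)}\le\frac\mu{\mu-m}\,\epsilon_m\le\frac{10}{10-m}\,\epsilon_m\le0.14<\frac14.
\]
Together with \eqref{eq:D}, this shows $\sum_{m=1}^7Q(\mu,m)\le D_\mu$ for all $\mu\ge10$.
\end{proof}

\begin{lemma}\label{lma:rest}
For $2\le k\le\mu$, $P_k\ge\frac9{16}\cdot\frac k{k+1}$.
\end{lemma}
\begin{proof}
Let $2\le i\le\min\{\mu,10\}$. We bound separately the probabilities that buyer $i$ is served under rules (b) and (c).

Suppose that the base algorithm serves $i$ and Algorithm~\ref{alg:count} does not. Then a late service precedes $i$, and $i$ precedes all better buyers. This requires two independent events. First, buyers $1,\dots,i$ all arrive after $T_1=0.874$, with $i$ first among them. Second, the market without these buyers has a late service. By Lemma~\ref{lma:late}(iii) and $D_\mu>0$, buyer $i$ is served under rule (b) with probability at least
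\[
b_i-0.15\times0.126^i/i.
\]

Buyer $i$ is served under rule (c) if it arrives at a time $t>T$, after buyer $1$, and the item is in stock. Consider the market without $i$. By Lemma~\ref{lma:hold}, the probability that buyer $1$ has arrived by $t$ and the base algorithm holds the item at $t$ is $t\,h(t)$. For Algorithm~\ref{alg:count} this probability is smaller by at most $0.15$. So $i$ is served under rule (c) with probability at least
\[
\int_T^1\big(t\,h(t)-0.15\big)\dd t=\frac{1-T^3}6+0.027\Big(\frac1{18}-0.15\Big)>0.01058.
\]

Since $0.15\sum_{i\ge2}0.126^i/i<0.0014$, Lemma~\ref{lma:best} now gives
\begin{equation}\label{eq:Pk}
P_k\ge\frac9{32}-0.0014+\sum_{i=2}^k(b_i+0.01058)\qquad(2\le k\le\min\{\mu,10\}).
\end{equation}
By Table~\ref{tab:num},
\[
b_2+0.01058-0.0014\ge\frac9{16}\cdot\frac16,\qquad
b_i+0.01058\ge\frac9{16}\cdot\frac1{i(i+1)}\quad(3\le i\le10).
\]
For $i\ge7$ the second inequality needs only $b_i\ge0$. Summing proves the lemma for $k\le10$.

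For $11\le k\le17$, inequality \eqref{eq:Pk} and Table~\ref{tab:num} give
\[
P_k\ge P_{10}>0.534>\frac9{16}\cdot\frac{17}{18}.
\]

Finally let $k\ge18$, and suppose that a candidate other than buyers $1,\dots,k$ is served. If rule (a) or (b) applies, none of these $k$ buyers arrives by time $\tau$. This has probability $(2/3)^k$. If rule (c) applies, at most $9\le k/2$ of them arrive by time $0.874$. This has probability at most $2^k(0.874\times0.126)^{k/2}\le(2/3)^k$. By Lemma~\ref{lma:hold},
\[
P_k\ge\frac9{16}-2\Big(\frac23\Big)^k\ge\frac9{16}\cdot\frac k{k+1}.
\]
The last step holds because $2(k+1)(2/3)^k<0.03$ for $k\ge18$.
\end{proof}

Lemmas~\ref{lma:hold}, \ref{lma:best} and~\ref{lma:rest} establish \eqref{eq:goal}, which proves Theorem~\ref{thm:weak}.\qed

\end{document}
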